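# The Second-Order Term of Variable-Length Feedback Codes over Almost Every Unknown Discrete Memoryless Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over a known discrete memoryless channel with positive entries and capacity $C>0$, the best variable-length feedback codes with average decoding time $N$ and fixed error probability $\epsilon$ carry $\frac{NC}{1-\epsilon}-\frac{C}{C_1}\log N+o(\log N)$ nats, where $C_1$ is Burnashev's constant. We find the coefficient $\Lambda$ that replaces $C/C_1$ when the terminals know only the alphabets. One sequence of codes attains $\Lambda$ at every regular channel; these channels form an open set of full Lebesgue measure. Conversely, any sequence of codes whose backoff is $O(\log N)$ at almost every channel has coefficient at least $\Lambda$, in the limit-superior sense, at almost every channel. The coefficient is the sum of a dimension term, a spectral term for learning the input distribution, and the value of a convex program that couples confirmation with the exploration of unused inputs. For positive channels with a known capacity-achieving input, we also reduce the coefficient in Yavas and Tan's universal bound by more than $1/2$.

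## I. Introduction

Noiseless feedback leaves the capacity $C$ of a discrete memoryless channel (DMC) unchanged [1], but it speeds up the approach to capacity when the receiver may choose when to decode. For a DMC $W$ with rows $W_x$, Burnashev [2] proves that variable-length feedback (VLF) codes of rate $R$ have the optimal error exponent $C_1(1-R/C)$, where
$$C_1\triangleq\max_{x,x'}D(W_x\|W_{x'}).\tag{1}$$
Yamamoto and Itoh [3] reach this exponent by following each tentative decision with a confirmation phase.

Polyanskiy, Poor, and Verdú [4] fix the error probability $\epsilon\in(0,1)$ and let the average decoding time $N$ grow. They determine the logarithm of the largest codebook size to within $\log N+O(1)$. For $C>0$ and $C_1<\infty$, Yavas and Tan [5, Th. 2] sharpen their lower bound to
$$\log M^*(N,\epsilon)\ge\frac{NC}{1-\epsilon}-\frac{C}{C_1}\log N-\log\log N+O(1).\tag{2}$$
Yavas [6] proves that the coefficient $C/C_1$ is optimal.

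The code behind (2) is designed for one channel. For unknown channels, Tchamkerten and Telatar [7] attain Burnashev's exponent over families of binary symmetric channels (BSCs) and Z channels. Blits and Feder [8] use mixture decoding for rateless codes, and Lomnitz and Feder [9] learn the input distribution through feedback. Yavas [10] gives second-order achievability bounds for selecting among unknown Gaussian channels. The closest result for DMCs is [5, Th. 3]. It assumes that a capacity-achieving input is known, and it replaces $C/C_1$ in (2) by
$$1+\min\Big\{\tfrac{|\mathcal X||\mathcal Y|}{2},\ \big(|\mathcal X|-\tfrac32\big)\big(|\mathcal Y|-\tfrac32\big)+\tfrac34\Big\},\tag{3}$$
or by $3/2$ if the channel is known to be a BSC. That code has no confirmation phase, and no matching converse is given.

### A. Main Contributions

We remove the knowledge of the channel from (2) and determine what this costs. Theorem 1 gives codes that depend only on $M$, $\epsilon$, and the alphabets. At every regular channel (Definition 1), they achieve the coefficient
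$$\Lambda(W)\triangleq\Gamma(W)+\frac{(|\mathcal X_+|-1)(|\mathcal Y|-1)}{2}+\kappa(W).\tag{4}$$
Here $\mathcal X_+$ is the support of the capacity-achieving input, and $\kappa$ and $\Gamma$ are defined in (7) and (10). Theorem 2 shows that $\Lambda$ is optimal at almost every channel, among codes with a logarithmic backoff at almost every channel. Theorem 3 improves (3) under the hypotheses of [5, Th. 3]. All our remainders are $o(\log N)$.

Several ingredients come from earlier work. Stopping at time zero is from [4], and the use of two thresholds with one confirmation phase is from [5]. The almost-everywhere converse and the charge of $\frac12\log N$ per parameter follow Rissanen [11]. The exploration constraint is of the type found by Lai and Robbins [12] and Graves and Lai [13], and exploration also carries data in [10]. The confirmation constraint resembles Gutman's exponent for testing with training samples [14]. Interrupting the data to report an earlier mistake is an idea from [15], [16]. Our input policy sends an estimation error, in the manner of Schalkwijk and Kailath [17].

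### B. Paper Organization

Sections II and III give the definitions and the model, and Section IV states the results. Sections V and VI prove achievability and the converse. Section VII concludes. Two lemmas are proved in the appendices.

## II. Notation and Definitions

Logarithms are natural. The alphabets $\mathcal X$ and $\mathcal Y$ are finite and have at least two letters each. A channel is *positive* if all its entries are. An input distribution $P'$ induces the joint distribution $P'\times W$ and the output distribution $P'W$. We write $1_z$ for the point mass at $z$, $s\wedge t$ for $\min\{s,t\}$, and $\|\cdot\|$ for the largest absolute entry of a vector or matrix. "Almost every" refers to Lebesgue measure on stochastic matrices.

Let $Q$ be the capacity-achieving output distribution, and put
$$\imath(x;y)\triangleq\log\frac{W(y|x)}{Q(y)},\qquad\delta_x\triangleq C-D(W_x\|Q)\ge0.$$
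A letter is *active* if $\delta_x=0$. The active letters form $\mathcal X_+$, and the others form $\mathcal X_0$. For every $P'$,
$$I(P',W)=C-\sum_xP'(x)\delta_x-D(P'W\|Q).\tag{5}$$

**Definition 1.** A channel is *regular* if it is positive, its active rows are linearly independent, and $Q=PW$ for a distribution $P$ with support $\mathcal X_+$.

In this case $C>0$, and $P$ is the only capacity-achieving input. We write $P(W)$, $Q(W)$, and so on when the channel must be named.

Fix a regular $W$. Let $\mathcal L$ be the space of functions on $\mathcal X_+\times\mathcal Y$ with zero mean under $P\times W$, with inner product $\langle f,g\rangle=\mathbb E[fg]$ and norm $|\cdot|$. Let $\mathcal L_X$ and $\mathcal L_Y$ consist of the functions of $x$ alone and of $y$ alone. Put
$$\mathcal S\triangleq\mathcal L_X^\perp,\qquad\mathcal V\triangleq\mathcal L_Y\cap\mathcal S,\qquad\mathcal U\triangleq\mathcal L_Y\cap\mathcal V^\perp.$$
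Orthogonal projections are denoted by $\Pi$, and $\Pi_\perp$ projects onto $\mathcal L_Y^\perp$. We write $\|\cdot\|_F$ for the Frobenius norm and $f\otimes g$ for the operator $h\mapsto\langle g,h\rangle f$.

Since the active rows are independent, $u\mapsto\mathbb E[u(X)|Y]=\Pi_{\mathcal U}u$ is a bijection from $\mathcal L_X$ to $\mathcal U$. Let $R$ be its inverse. Define $B:\mathcal L\to\mathcal U$ through its adjoint,
$$(B^*f)(x,y)\triangleq(Rf)(x)\,\big(\imath(x;y)-C\big),\tag{6}$$
and set $A_0\triangleq B\Pi_{\mathcal V}$, $A_1\triangleq B-A_0$, and $A\triangleq\Pi_{\mathcal V}+B$. These four operators vanish on $\mathcal L_X$. With $\varsigma_i$ denoting the singular values of $A_1$,
$$\kappa(W)\triangleq\frac12\|A_0\|_F^2+\frac12\sum_{i=1}^{|\mathcal X_+|-1}\big(\max\{\varsigma_i-1,0\}\big)^2.\tag{7}$$

For $x\in\mathcal X_0$, let
$$k_x\triangleq\min\{D(W_x\|v):v\text{ is a distribution on }\mathcal Y,\ D(v\|Q)\ge C\}.\tag{8}$$
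An *alternative* to $W$ is a positive channel $V$ that agrees with $W$ on $\mathcal X_+$. For nonnegative arrays $a=(a_{xx'})_{x,x'\in\mathcal X}$ and $b=(b_x)_{x\in\mathcal X_0}$, put
$$F_W(a,b;V)\triangleq\sum_{x\in\mathcal X_0}b_xD(W_x\|V_x)+\sum_{x,x'}a_{xx'}D(W_x\|V_{x'}).\tag{9}$$
Finally, define
$$\Gamma(W)\triangleq\min_{a,b}\Big\{C\sum_{x,x'}a_{xx'}+\sum_{x\in\mathcal X_0}b_x\delta_x\Big\},\tag{10}$$
subject to $b_xk_x\ge1$ for all $x\in\mathcal X_0$ and $F_W(a,b;V)\ge1$ for all alternatives $V$.

**Lemma 1.**

1. The regular channels form an open set of full measure. Near each of them, $\mathcal X_+$ is constant, and $P$, $Q$, and $C$ are smooth functions of the active rows.
2. If the active rows move in the direction $\dot W=Wg$ (entrywise), with $g\in\mathcal S$, then
$$\dot Q/Q=Ag,\qquad\dot P/P=R(B-\Pi_{\mathcal U})g.\tag{11}$$
Moreover, $A$ maps $\mathcal S$ onto $\mathcal L_Y$.
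3. The functions $\kappa$, $k_x$, and $\Gamma$ are continuous, and the minimizers in (10) are locally bounded. The infimum in (8) does not change if the constraint is made strict.
4. We have
$$\Gamma(W)\ge\frac{C}{C_1}+\sum_{x\in\mathcal X_0}\frac{\delta_x}{k_x},\tag{12}$$
with equality if and only if (1) is attained by a pair whose second letter is active.

*Proof:* See Appendix A. ∎

## III. Problem Formulation

Fix $\epsilon\in(0,1)$. We use the model of [4], [5].

**Definition 2.** A *universal VLF (UVLF) code* for a message $J$, uniform on $\{1,\dots,M\}$, consists of

1. finite-valued common randomness $U$, independent of $J$;
2. encoders $X_t=\mathsf f_t(U,J,Y^{t-1})$, $t\ge1$;
3. a stopping time $\tau\ge0$ of the filtration $\mathcal F_t$ generated by $(U,Y^t)$;
4. a decision $\hat J$ that is a function of $(U,Y^\tau)$.

These objects may depend on $M$, $\epsilon$, and the alphabets, but not on $W$.

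Throughout, $K\triangleq\log M$ and $\ell\triangleq\log K$. The average decoding time $N=\mathbb E_W[\tau]$ depends on the channel. We define the normalized backoff
$$\beta_M(W)\triangleq\frac1\ell\Big(\frac{NC}{1-\epsilon}-K\Big)\quad\text{if }\mathbb P_W[\hat J\ne J]\le\epsilon,\tag{13}$$
and $\beta_M(W)\triangleq\infty$ otherwise. For a sequence of codes with $M\to\infty$, let $\beta(W)\triangleq\limsup\beta_M(W)$. If $C>0$ and $\beta(W)<\infty$, Fano's inequality gives $N=\Theta(K)$, so $\ell=\log N+O(1)$.

## IV. Main Results

**Theorem 1.** There is a sequence of UVLF codes, one for each $M$, such that $\beta_M(W)\le\Lambda(W)+o(1)$ uniformly on every compact set of regular channels. Thus, at every regular $W$ and for all large $M$, the error probability is at most $\epsilon$ and
$$\log M\ge\frac{NC}{1-\epsilon}-\Lambda(W)\log N+o(\log N).\tag{14}$$

*Proof:* See Section V. ∎

**Theorem 2.** If a sequence of UVLF codes has $\beta(W)<\infty$ for almost every $W$, then $\beta(W)\ge\Lambda(W)$ for almost every $W$.

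*Proof:* See Section VI. ∎

The codes of Theorem 1 satisfy the hypothesis of Theorem 2, so they have $\beta=\Lambda$ almost everywhere. By (12), $\Lambda\ge C/C_1+1/2$.

The middle term of (4) counts the parameters of the active rows that $Q$ does not reveal. The term $\kappa$ is the cost of learning $P$. For a BSC with crossover probability $p\notin\{0,\frac12,1\}$, we have $\mathcal V=\{0\}$ and $\varsigma_1=z/\sinh z<1$, where $z=\frac12\log\frac{1-p}{p}$. Hence $\kappa=0$ and $\Lambda=C/C_1+1/2$. For $p=0.11$ this is about $0.713$. The coefficient in [5] is $1.5$, for a code that knows that the channel is a BSC.

The term $\Gamma$ equals $C/C_1$ when all letters are active. In general, each inactive letter must be tried $b_x\log N$ times, since it could be active. If it also serves as the "reject" symbol, the confirmation test rests on these few samples, and the two costs interact. For example, take the rows
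$$(0.9,\,0.05,\,0.05),\qquad(0.05,\,0.9,\,0.05),\qquad\big(\tfrac{1-\vartheta}2,\,\tfrac{1-\vartheta}2,\,\vartheta\big).$$
For small $\vartheta>0$, the third letter is inactive and is the only optimal reject symbol. Inequality (12) is then strict.

Our last result concerns codes that are given an input distribution.

**Theorem 3.** Fix a distribution $P$ with full support on $\mathcal X$. There is a sequence of UVLF codes, depending on $P$, with the following property. At every positive $W$ with $I\triangleq I(P,W)>0$ and for all large $M$, the error probability is at most $\epsilon$ and
$$\log M\ge\frac{NI}{1-\epsilon}-\Big(\frac{I}{C_1}+\frac{(|\mathcal X|-1)(|\mathcal Y|-1)}2\Big)\log N+o(\log N).\tag{15}$$

*Proof:* See Section V-E. ∎

If $P$ lacks full support, we first delete the unused letters. The minimum in (3) exceeds $(|\mathcal X|-1)(|\mathcal Y|-1)/2$ by at least $1/2$, and $I<C_1$. So the coefficient in (15) is smaller than (3) by more than $1/2$ for all alphabet sizes.

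## V. Proofs of Theorems 1 and 3

Fix a compact set $\mathcal W$ of regular channels and $\eta>0$, and then a sufficiently small $\rho>0$. Constants $c$ depend only on $\mathcal W$ and $\eta$. The terms $O(\cdot)$ and $o(\cdot)$ are uniform over $W\in\mathcal W$ and may depend on $\rho$.

### A. Supporting Lemma

A *policy* draws $X_t$ from a distribution $P_t$ determined by $(X^{t-1},Y^{t-1})$. For $W^0\in\mathcal W$, let $\mathbb B(W^0)$ be the set of channels with input alphabet $\mathcal X_+(W^0)$ whose rows are within $\rho$ of those of $W^0$.

**Lemma 2.** For each $W^0\in\mathcal W$, there is a policy on $\mathcal X_+(W^0)$ with $P_t\ge P(W^0)/2$ whose output distribution satisfies
$$D_n\triangleq D\big(P^W_{Y^n}\,\big\|\,Q(W)^n\big)\le(\kappa(W^0)+\eta)\log n+O(1),\tag{16}$$
uniformly in $W^0$ and $W\in\mathbb B(W^0)$.

*Proof:* See Appendix B. ∎

### B. Coding Scheme

For each channel in $\mathcal W$, fix a *plan* $(a,b)$ equal to $1+\eta$ times a minimizer in (10). To *round* a matrix is to replace it by a nearest point of $\mathcal W$. Choose $d_0>0$ so that every channel in $\mathcal W$ has two rows at distance at least $d_0$. We take $\rho<d_0/2$ and $n_0=\lceil\ell^{3/2}\rceil$.

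The common randomness gives each message $j$ an independent seed, from which its symbols $\mathsf c_t(j)$ are drawn. The receiver can compute the symbols of every message. It keeps a score $S_t(j)$, initially zero. To *code with* $(P',W')$ means to draw the symbols i.i.d. from $P'$, to send $\mathsf c_t(J)$, and to add
$$\log\frac{W'(Y_t|\mathsf c_t(j))}{(P'W')(Y_t)}$$
to the score of $j$. The time index skips the confirmation phase.

**Training phase.** Each letter is sent $\lceil\ell^{3/4}\rceil$ times. Both terminals round the empirical channel to $W^1$ and adopt its plan.

**Exploration phase.** For $n_0$ steps, code with $(\tilde P,W^1)$. Here $\tilde P(x)=(1+\eta)b_x\ell/n_0$ on $\mathcal X_0(W^1)$, and $\tilde P$ is proportional to $P(W^1)$ elsewhere.

The transmitter then checks $W^1$. Let $m_x=\lceil b_x\ell\rceil$ on $\mathcal X_0(W^1)$ and $m_x=\lceil\ell^{5/4}\rceil$ elsewhere. The check *passes* if every $x$ was sent at least $m_x$ times in this phase, and the type of its first $m_x$ outputs is within $\rho/2$ of $W^1_x$.

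**Verification phase.** There is one block of length $n_0$ for each $x\in\mathcal X$. Symbols and scores are generated by coding with $(P(W^1),W^1)$. If the check failed, however, the transmitter ignores its symbols and sends $x$ throughout block $x$.

Let row $x$ of $\check W$ be the output type of block $x$. If two rows of $\check W$ are more than $d_0/2$ apart, both terminals round $\check W$ to $W^0$. Otherwise they set $W^0=W^1$. From now on they use the plan of $W^0$.

**Steering phase.** For $n=\lfloor c_1K\rfloor$ steps, each message runs the policy of Lemma 2 for $W^0$, using its own symbols and the actual outputs of this phase. Let $\mathcal N$ be a maximal $n^{-1/2}$-separated subset of $\mathbb B(W^0)$. Index this phase by $1,\dots,n$, and let $\hat Q$ be the type of $Y^n$. The receiver adds
$$\log\sum_{W'\in\mathcal N}w(W')\frac{\prod_{t\le n}W'(Y_t|\mathsf c_t(j))}{P^{W'}_{Y^n}(Y^n)}\tag{17}$$
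to the score of $j$, where the weights $w(W')\propto\exp\{-\sqrt n\|Q(W')-\hat Q\|\}$ sum to one.

Let $n_1$ be the time at which this phase ends. We choose $c_1>0$ so small that $|S_{n_1}(j)|\le K$ always holds for large $M$. Let $\hat W(j)$ be a point of $\mathbb B(W^0)$ nearest to the empirical channel of message $j$ in this phase.

**First communication phase.** Message $j$ codes with $(P(\hat W(j)),\hat W(j))$. When some score reaches $\gamma_1=K+\log\ell$, a message with the largest score becomes the tentative decision.

**Confirmation phase.** There is one block of length $\lceil a_{xx'}\ell+\sqrt\ell\rceil$ for each pair $(x,x')$. In it, the transmitter sends $x$ if the tentative decision is correct, and $x'$ otherwise. The receiver accepts and stops if the output type of every block is within $2\rho$ of the corresponding $W^0_x$.

**Second communication phase.** After a rejection, communication resumes until some score has reached $\gamma_2=K+\ell$. That message is decoded. If time $n_2=\lceil c_2K\rceil$ arrives first in either communication phase, the receiver guesses. Here $c_2$ is a large constant.

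The length is bounded, so this scheme is a mixture of finitely many deterministic codes.

### C. Error Probability Analysis

For the analysis, let the symbols and outputs continue until time $n_2$ even if the code has stopped. These outputs are independent of the seeds of the wrong messages.

*Wrong messages.* Condition on the outputs and fix $j\ne J$. Each fraction in (17) has mean one, because averaging its numerator over the policy gives its denominator. Every other increment of the score has conditional exponential moment one. Thus $e^{S_t(j)}$, $t\ge n_1$, is a martingale with mean one. Ville's inequality gives
$$\mathbb P[\text{some wrong score reaches }\gamma_i]\le Me^{-\gamma_i},\tag{18}$$
which is $1/\ell$ for $i=1$ and $1/K$ for $i=2$.

*The common estimate.* Let $\mathcal H$ be the event that every type formed from at least $\ell^{5/4}$ samples in the exploration and verification phases is within $\rho/2$ of the distribution sampled. Hoeffding's inequality gives $\mathbb P[\mathcal H^c]=O(K^{-2})$. On $\mathcal H$, there are two cases.

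* The check fails. Then $\|W^0-W\|\le\rho$.
* The check passes. Then $W^0=W^1$, and the rows of $W$ indexed by $\mathcal X_+(W^1)$ form a channel in $\mathbb B(W^1)$.

The method of types gives
$$\mathbb P[\text{pass}\mid W^1]\le\ell^{\,c}\exp\Big\{-\ell\sum_{x\in\mathcal X_0(W^1)}b_xD(W^1_x\|W_x)+c\rho\ell\Big\}.\tag{19}$$

Let $\mathcal G$ be the event that $\mathcal X_+(W)=\mathcal X_+(W^0)$ and that the active rows of $W$ lie in $\mathbb B(W^0)$. In the first case, $\mathcal G$ holds. Suppose that it fails in the second case. Form $W'$ from the rows of $W$ on $\mathcal X_+(W^1)$ and the rows of $W^1$ elsewhere, so that $\|W'-W^1\|\le\rho$. Some $x\in\mathcal X_0(W^1)$ must satisfy $D(W_x\|Q(W'))\ge C(W')$, and hence $D(W_x^1\|W_x)\ge k_x(W')$. Since $k_x$ is continuous and $b_xk_x(W^1)\ge1+\eta$, the bound (19) is then at most $1/K$. Therefore $\mathbb P[\mathcal G^c]=O(1/K)$.

*False acceptance.* Given everything before the confirmation phase, a wrong tentative decision is accepted with probability at most
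$$\ell^{\,c}\exp\Big\{-\ell\sum_{x,x'}a_{xx'}D(W_x^0\|W_{x'})+c\rho\ell\Big\}.\tag{20}$$
In the first case, this is at most $1/K$, because $F_{W^0}(a,b;W^0)\ge1+\eta$. In the second case, multiply (19) by (20). Let $V$ be the alternative to $W^1$ that agrees with $W$ on $\mathcal X_0(W^1)$. The product is at most
$$\ell^{\,c}\exp\{-\ell F_{W^1}(a,b;V)+c\rho\ell\}\le1/K.$$

*Running out of time.* When coding with $(P',W')$, the score of the transmitted message has the mean increment
$$I(P',W)-\sum_xP'(x)D(W_x\|W'_x)+D(P'W\|P'W')\ge I(P',W)-c\|W'-W\|^2.\tag{21}$$
By (5) and the smoothness of $P(\cdot)$, the mean increment after time $n_1$ is at least $C-c\|\hat W(J)-W\|^2\ge C/2$ on $\mathcal G$. Here only the active rows are compared. The increments are bounded and $S_{n_1}(J)\ge-K$. For large $c_2$, Hoeffding's inequality shows that, on $\mathcal G$, the probability of $S_{n_2-1}(J)<\gamma_2$ is exponentially small in $K$.

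Altogether, the error probability is $O(1/K)$.

### D. Average Decoding Time Analysis

The *deficit* of a phase is $C$ times its length minus its expected contribution to the score of $J$. The training deficit is $O(\ell^{3/4})$.

We have $\mathbb E\|W^1-W\|^2=O(\ell^{-3/4})$. By Chebyshev's inequality, the events $\|W^1-W\|>\rho$ and "the check fails" have probability $O(\ell^{-3/4})$. They contribute $O(\ell^{3/4})$ to the next two deficits. Outside these events we use (5) and (21). The verification deficit is then $O(\ell^{3/4})$. Since $D(\tilde PW\|Q)\le c\|W^1-W\|^2+c/\ell$ when $\|W^1-W\|\le\rho$, the exploration deficit is at most
$$(1+\eta)\,\ell\ \mathbb E\sum_{x\in\mathcal X_0(W^1)}b_x\delta_x(W^1)+o(\ell).$$

For the steering phase, $\mathcal G^c$ contributes $O(1)$. Condition on a past in $\mathcal G$, and keep only the term of (17) whose $W'$ is nearest to $W$. Then $\|W'-W\|\le n^{-1/2}$ and $\mathbb E\log P^{W'}_{Y^n}(Y^n)\le\mathbb E\log P^W_{Y^n}(Y^n)$. So the expected logarithm of the fraction is at least $nC-D_n-c$.

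By Lemma 1, $W'\mapsto Q(W')$ is a submersion whose fibers have dimension $d=(|\mathcal X_+|-1)(|\mathcal Y|-1)$. For $i\ge1$, at most $O(i^{|\mathcal Y|-1}n^{d/2})$ points of $\mathcal N$ therefore have $\|Q(W')-\hat Q\|\le i/\sqrt n$. Hence the normalizing sum of the weights is $O(n^{d/2})$.

Now split $n(\hat Q-Q)$ into a martingale and a predictable part. The Pinsker and Cauchy–Schwarz inequalities give $\sqrt n\,\mathbb E\|\hat Q-Q\|\le c(1+\sqrt{D_n})$. Thus the steering deficit on $\mathcal G$ is at most $D_n+\frac d2\ell+O(\sqrt\ell)$.

Let $\tau^{(i)}$ be the first time $t\ge n_1$ with $S_t(J)\ge\gamma_i$, capped at $n_2$. The decoding time is at most
$$\tau^{(1)}+\ell\sum_{x,x'}a_{xx'}+O(\sqrt\ell)+(\tau^{(2)}-\tau^{(1)})\,1\{\text{rejection}\}.\tag{22}$$
The policy gives each active letter a probability bounded away from zero, so $\mathbb E[\|\hat W(J)-W\|^2;\mathcal G]=O(1/K)$. Optional stopping and (21) yield
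$$\gamma_1+c\ge\mathbb E\,S_{\tau^{(1)}}(J)\ge\mathbb E\,S_{n_1}(J)+C\,\mathbb E[\tau^{(1)}-n_1]-O(1).$$

With probability $1-o(1)$, we have $W^0=W^1$ and $\|W^0-W\|\le\rho$. With (18), this shows that a rejection has probability $o(1)$. Whether it occurs does not depend on the increments after $\tau^{(1)}$. By Wald's identity, the last term of (22) has mean at most $o(1)\cdot O(\ell)+n_2\mathbb P[\mathcal G^c]=o(\ell)$.

Add the deficits, and use the continuity of $\Gamma$ and $\kappa$ together with $W^1\to W$ in probability. This gives
$$C\,\mathbb E[\tau]\le K+\big((1+\eta)^2\Gamma(W)+\tfrac d2+\kappa(W)+\eta\big)\ell+o(\ell).\tag{23}$$

Finally, stop at time zero with probability $\epsilon-c'/K$, where $c'/K$ bounds the error probability above on $\mathcal W$. The error probability becomes at most $\epsilon$, and the mean time is multiplied by $1-\epsilon+c'/K$. Hence $\beta_M\le(1+\eta)^2\Lambda+\eta+o(1)$ uniformly on $\mathcal W$.

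Take increasing compact sets $\mathcal W_i$ of regular channels whose interiors cover all regular channels. For each $i$, we have codes with $\beta_M\le\Lambda+1/i$ on $\mathcal W_i$ for all $M\ge M_i$, and we may take $M_i$ strictly increasing. Using the $i$th construction for $M_i\le M<M_{i+1}$ proves Theorem 1. ∎

### E. Proof of Theorem 3

Let $\mathcal W$ be a compact set of positive channels with $I(P,W)>0$. Use the same scheme, with every letter treated as active. Replace $P(W')$ by $P$, $Q(W')$ by $PW'$, and $C$ by $I(P,W)$. The plan of $W'$ puts mass $(1+\eta)/C_1(W')$ on one pair that attains (1). In the steering phase, draw the symbols i.i.d. from $P$, so that $D_n=0$.

The error analysis is unchanged, except that there are no inactive letters. Inequality (21) bounds the mean increments directly, without (5). The map $W'\mapsto PW'$ is linear, with fibers of dimension $(|\mathcal X|-1)(|\mathcal Y|-1)$. Thus (23) holds with $I/C_1$ in place of $\Gamma$ and $0$ in place of $\kappa$. The last two paragraphs of Section V-D complete the proof. ∎

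## VI. Proof of Theorem 2

### A. Supporting Lemma

Let $n_t(x)$ and $n_t(x,y)$ count the occurrences of $x$ and $(x,y)$ up to time $t$. For a given channel, let $p_t$ be the conditional distribution of $X_t$ given $\mathcal F_{t-1}$, and put
$$Y^*\triangleq\max_{t\le\tau}\Big\|\sum_{i\le t}(1_{Y_i}-Q)\Big\|.$$
The next lemma says that a good code makes its errors early and uses nearly the optimal input. The first property is also established, in a different form, in [6].

**Lemma 3.** Let $W$ be regular, $M\ge16$, and $\beta_M(W)\le\lambda$. There is a constant $c$, depending on $\lambda$ and $\epsilon$ and locally bounded in $W$, such that
$$\mathbb P[\hat J=J]\le1-\epsilon+c\ell/K,\qquad\mathbb E[\tau;\hat J\ne J]\le c\ell,\tag{24}$$
$$\mathbb E\sum_{x\in\mathcal X_0}n_\tau(x)\le c\ell,\qquad\mathbb E\sum_{t\le\tau}\|p_t-P\|^2\le c\ell,\tag{25}$$
$$\mathbb E\|n_{t\wedge\tau}-(t\wedge\tau)P\|^2\le ct\ell\ \text{ for all }t,\qquad\mathbb E\,Y^*\le c\sqrt{K\ell}.\tag{26}$$

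*Proof:* Let $S_t=\sum_{i\le t}\imath(X_i;Y_i)$ and $S'_t=S_t+\sum_{i\le t}\delta_{X_i}$. Then $S_t'-Ct$ is a martingale with bounded increments. Hence $\mathbb ES'_\tau=C\,\mathbb E\tau$, and Azuma's inequality gives $\mathbb E\sup_t(Ct/2-S'_t)\le c$.

If the outputs were i.i.d. $Q$ and independent of $J$, a correct decision would have probability at most $1/M$. The log-sum inequality therefore gives $\mathbb E[S_\tau;\hat J=J]\ge K\,\mathbb P[\hat J=J]-1$. So
$$(1-\epsilon)(K+\lambda\ell)\ge C\,\mathbb E\tau\ge K\,\mathbb P[\hat J=J]+\tfrac C2\,\mathbb E[\tau;\hat J\ne J]-c,$$
which implies (24).

By Fano's inequality and (5),
$$(1-\epsilon)K-\log2\le I(J;Y^\tau|U)=\mathbb E\sum_{t\le\tau}\big[C-\delta_{X_t}-D(p_tW\|Q)\big].$$
Since the active rows are independent, every real vector $w$ on $\mathcal X$ satisfies
$$\|w\|\le c\|wW\|+c\sum_{x\in\mathcal X_0}|w(x)|.\tag{27}$$
These two bounds and Pinsker's inequality give (25).

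The sum $\sum_{i\le t}(1_{Y_i}-Q)$ differs from $\sum_{i\le t}(p_i-P)W$ by a martingale with bounded increments. It differs from $(n_t-tP)W$ by another such martingale, in the filtration that includes $J$. The Doob and Cauchy–Schwarz inequalities, with (25) and (27), give (26). ∎

### B. Reduction to a Random Channel

Fix a regular $W^0$ and $\lambda>0$. Suppose that $\{\beta<\lambda\}$ has positive measure in every ball around $W^0$. We show that $\lambda\ge\Lambda(W^0)$. This suffices, since for each rational $\lambda>0$ the set $\{\Lambda>\lambda\}$ is then covered by countably many balls in which $\{\beta<\lambda\}$ is null.

In this section, $\mathcal X_+$, $\mathcal X_0$, and the spaces and operators of Section II are those of $W^0$. We write $C^0$ and $Q^0$ for its capacity and output distribution.

For an alternative $V$ to $W^0$, let $W^V$ have the rows of $W$ on $\mathcal X_+$ and those of $V$ on $\mathcal X_0$. By Fubini's theorem, there is a countable dense set $\mathbb V$ of alternatives such that, for $V\in\mathbb V$ and almost every $W$, the channel $W^V$ is regular and $\beta(W^V)<\infty$.

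Fix a small $\rho>0$. Choose a set $\mathcal E$ of positive measure, within distance $\rho$ of $W^0$, on which $\beta_M\le\lambda$ for all $M$ beyond a common threshold. Remove from $\mathcal E$ a sufficiently small set for each $V\in\mathbb V$. We may then assume that, for each such $V$, the channels $\{W^V:W\in\mathcal E\}$ lie in a compact set of regular channels and satisfy Lemma 3 with a common constant for large $M$.

Draw $W$ uniformly from $\mathcal E$. From now on $\mathbb P$ includes this draw, and $\mathbb P^V$ is the law when $W^V$ is used instead of $W$. The quantities $C,P,Q,\delta_x,\imath$, and $p_t$ belong to the random $W$. Constants $c$ depend only on $(W^0,\lambda,\epsilon)$, and $c_V$ may also depend on $V$. The terms $O(\cdot)$ and $o(\cdot)$ refer to $M\to\infty$ with $\rho$, $\mathcal E$, and $V$ fixed.

Let $e^{-c_0}$ be a lower bound on the entries of the channels near $W^0$. Put
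$$t_1=\lfloor K/(2c_0)\rfloor,\qquad\tau_1=\tau\wedge t_1,\qquad\ell'=(1-\epsilon)\ell.$$
Until time $t_1$, every message has posterior probability at most $e^{-K/2}$. Hence $\mathbb P[\hat J=J,\tau\le t_1]\le e^{-K/2}$. With (24), this gives, uniformly for $\ell^2\le t\le t_1+1$,
$$\mathbb P[\tau\ge t]=1-\epsilon+o(1),\qquad\mathbb E[\tau\wedge t]\le(1-\epsilon+o(1))t.\tag{28}$$

### C. Average Decoding Time Analysis

Let $\varpi_t$ be the posterior probability, given $\mathcal F_t$, of the transmitted message. Define
$$\sigma\triangleq\tau\wedge\inf\{t:\varpi_t\ge e^{-\sqrt\ell}\}.$$
This is a stopping time for the transmitter, and $\sigma\ge\tau_1$. Optional stopping gives
$$\mathbb E[C\tau]=\mathbb ES_\sigma+\mathbb E\Big[\sum_{x\in\mathcal X_0}\delta_xn_\sigma(x)+C(\tau-\sigma)\Big].\tag{29}$$
Let $q_t$ and $q'_t$ be the conditional distributions of $Y_t$ given $\mathcal F_{t-1}$ and given $(\mathcal F_{t-1},J)$. Bayes' rule gives
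$$S_t=\log(M\varpi_t)+\sum_{i\le t}\log\frac{W(Y_i|X_i)}{q_i'(Y_i)}+G_t,\qquad G_t\triangleq\sum_{i\le t}\log\frac{q_i(Y_i)}{Q(Y_i)}.\tag{30}$$
We bound the three terms at time $\sigma$.

**1) The message term.** A decision with posterior probability below $e^{-\sqrt\ell}$ is almost always wrong. Precisely, for large $M$,
$$\mathbb P[\hat J=J,\ \varpi_\tau<e^{-\sqrt\ell},\ \tau>t_1]\le2e^{-\sqrt\ell}\,\mathbb P[\hat J\ne J,\ \tau>t_1]=o(1/K)$$
by (24). So $\mathbb P[\varpi_\sigma\ge e^{-\sqrt\ell}]\ge1-\epsilon-o(1/K)$. Also, $1/(M\varpi_t)$ is a martingale with mean one, so the logarithm of its supremum has mean at most one. Thus
$$\mathbb E\log(M\varpi_\sigma)\ge(1-\epsilon)K-o(\ell).\tag{31}$$

**2) The channel term.** The middle term of (30) is a submartingale. Its mean at $\sigma$ is therefore at least its mean at $\tau_1$, which is $I(W;U,J,Y^{\tau_1})$.

By (26) and (28), with probability $1-\epsilon-o(1)$ each active letter is used $\Theta(K)$ times by time $\tau_1$. The martingales $n_t(x,y)-n_t(x)W(y|x)$ have variance at most $t_1$ at that time. So with probability at least $1-\epsilon-o(1)$, the empirical active rows are within $\ell/\sqrt K$ of the true ones.

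The channels whose active rows are this close to a given matrix have prior probability $O((\ell/\sqrt K)^{|\mathcal X_+|(|\mathcal Y|-1)})$. Data processing gives
$$I(W;U,J,Y^{\tau_1})\ge\tfrac12|\mathcal X_+|(|\mathcal Y|-1)\,\ell'-o(\ell).\tag{32}$$

**3) The output term after $\tau_1$.** Take a maximal $K^{-1/2}$-separated set of distributions with entries at least $e^{-c_0}$. Let $\hat Q$ be the type of $Y^{t_1}$. With the sum running over this set,
$$T_t=\sum_qe^{-\sqrt K\|q-\hat Q\|}\prod_{t_1<i\le t}\frac{q(Y_i)}{q_i(Y_i)},\qquad t\ge t_1,$$
is a nonnegative martingale with $T_{t_1}\le c$. Keep only the $q$ nearest to $Q$. On $\{\tau>t_1\}$, we have
$$\sqrt K\|q-\hat Q\|\le1+\frac{cY^*}{\sqrt K},\qquad\sum_{t_1<i\le\sigma}\log\frac{Q(Y_i)}{q(Y_i)}\le\frac{c\tau}{K}+\frac{cY^*}{\sqrt K}.$$
The difference $G_{\tau_1}-G_\sigma$ is at most $\log\sup_tT_t$ plus these two quantities, and it is zero on $\{\tau\le t_1\}$. Ville's inequality and (26) give
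$$\mathbb EG_\sigma\ge\mathbb EG_{\tau_1}-O(\sqrt\ell).\tag{33}$$

**4) The output term up to $\tau_1$.** Let $\chi_t=1\{t\le\tau_1\}$ and $\hat q_t=\mathbb E[Q|\mathcal F_{t-1}]$. Define two elements of $\mathcal L_Y$ by
$$e_t=(Q-\hat q_t)/Q^0,\qquad\mu_t=(p_tW-Q)/Q^0.$$
Note that $|e_t|\le c\rho$. Put
$$\Sigma=\frac1{\ell'}\sum_t\mathbb E[\chi_t\,e_t\otimes e_t],\qquad\Psi=\frac1{\ell'}\sum_t\mathbb E[\chi_t\,e_t\otimes\mu_t],\qquad Z=\Sigma+\Psi.$$

Replacing $q_t$ by $\hat q_t$ can only lower $\mathbb EG_{\tau_1}$. Given $(W,\mathcal F_{t-1})$, the mean of $\log(\hat q_t(Y_t)/Q(Y_t))$ is
$$-D(Q\|\hat q_t)+\sum_y(p_tW-Q)(y)\log\frac{\hat q_t(y)}{Q(y)}\ge-\tfrac12|e_t|^2-\langle e_t,\mu_t\rangle-c\rho(|e_t|^2+|\mu_t|^2).$$
By (25), it follows that
$$\mathbb EG_{\tau_1}\ge\ell'\big(\tfrac12\operatorname{tr}\Sigma-\operatorname{tr}Z-c\rho(1+\operatorname{tr}\Sigma)\big).\tag{34}$$
We next derive three constraints on $(\Sigma,Z)$.

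*First constraint.* Let $f,f'\in\mathcal L_Y$ be unit vectors, and put $r_t=\mathbb E[\chi_t\langle f,e_t\rangle^2]$. Since $\mathbb E[e_t|\mathcal F_{t-1}]=0$ for every $t$,
$$\ell'\langle f,Zf'\rangle=\sum_t\mathbb E[\chi_t\langle f,e_t\rangle f'(Y_t)]=\sum_t\mathbb E[\chi_t\langle f,e_t-e_{t+1}\rangle f'(Y_t)].$$
Orthogonality gives $\mathbb E[\chi_t\langle f,e_t-e_{t+1}\rangle^2]\le r_t-r_{t+1}$, and $\sum_tt(r_t-r_{t+1})=\ell'\langle f,\Sigma f\rangle$. By (25) and (28),
$$\sum_t\frac{\mathbb E[\chi_tf'(Y_t)^2]}{t}\le\sum_t\frac{\mathbb E[\chi_t(1+c\rho+c|\mu_t|)]}{t}\le(1+c\rho+o(1))\ell'.$$
The Cauchy–Schwarz inequality now yields
$$ZZ^*\preceq(1+c\rho+o(1))\Sigma.\tag{35}$$
By (25) and (35), both $\Psi$ and $Z$ have norm at most $c\sqrt{\operatorname{tr}\Sigma}$. Since $\Sigma=Z-\Psi$, we get $\operatorname{tr}\Sigma\le c$ for large $M$.

*Second constraint.* A unit vector $f\in\mathcal V$ has zero mean under every active row of $W^0$. Hence $|\langle f,\mu_t\rangle|\le c\rho\|p_t-P\|+c\,p_t(\mathcal X_0)$. With (25) and $|e_t|\le c\rho$, this gives
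$$\|(Z-\Sigma)\Pi_{\mathcal V}\|_F\le c\rho.\tag{36}$$

*Third constraint.* We show that
$$\Sigma\succeq AA^*-(c\rho+o(1))\,\mathrm{Id}.\tag{37}$$
This is a van Trees bound [18]. We prove it with finite differences because the prior is not smooth.

Fix a unit $f\in\mathcal L_Y$ and $\ell^2\le t\le t_1$. Put $g=A^*f$ and $h=\rho/\sqrt t$. By Lemma 1, $|g|$ is bounded away from zero. Let $v=W^0g$ on the active rows and $v=0$ on the others. Let $p(W,\xi)$ be the joint density of $W$ and $\xi=(U,J,Y^{(t-1)\wedge\tau})$, and set $p'(W,\xi)=p(W-hv,\xi)$.

Regard $\phi=\chi_t\langle f,e_t\rangle$ as a function of $(W,\xi)$. By (11) and the Cauchy–Schwarz inequality,
$$h(|g|^2-c\rho)\,\mathbb P[\tau\ge t]\le\int\phi\,(p'-p)\le(2\sqrt{r_t}+ch)\,\big\|\sqrt{p'}-\sqrt p\,\big\|_2.$$
The shift of the prior contributes $o(1)$ to the last norm, because translation is continuous in $L^2$. The shift of the likelihood contributes at most $\frac h2\sqrt{\mathcal I}$. Here $\mathcal I$ is the Fisher information of $\xi$ in the direction $v$, averaged over $W\in\mathcal E$ and over the segment from $W$ to $W+hv$.

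Each use of an active letter $x$ contributes at most $\sum_yW^0(y|x)g(x,y)^2+c\rho$ to the Fisher information. Inactive letters contribute nothing. Along the segment, the law of $\xi$ moves by at most $c\rho$ in total variation, by Pinsker's inequality, so the expected counts move by at most $c\rho t$. Thus (26) and (28) give
$$\mathcal I\le t\big((1-\epsilon)|g|^2+c\rho+o(1)\big).$$
It follows that $t\,r_t\ge(1-\epsilon)|A^*f|^2-c\rho-o(1)$, uniformly in $f$ and $t$. Summing over $t$ proves (37).

Combining (29)–(34) with $\mathbb E[C\tau]\le(1-\epsilon)K+\lambda\ell'$ gives
$$\lambda\ge\frac{|\mathcal X_+|(|\mathcal Y|-1)}2+\frac{\operatorname{tr}\Sigma}2-\operatorname{tr}Z+\frac1{\ell'}\,\mathbb E\Big[\sum_{x\in\mathcal X_0}\delta_xn_\sigma(x)+C(\tau-\sigma)\Big]-c\rho-o(1).\tag{38}$$
In particular, $\mathbb E[\tau-\sigma]\le c\ell$.

### D. Exploration and Confirmation

We now extract from the code a nearly feasible point of (10). Put $b_x=\mathbb E[n_\sigma(x)]/\ell'$.

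**1) Exploration.** Let $V\in\mathbb V$ satisfy $D(V_x\|Q^0)>C^0$ for some $x\in\mathcal X_0$. If $\rho$ is small enough for this $V$, the capacity-achieving input of $W^V$ gives $\mathcal X_0$ a mass bounded away from zero on $\mathcal E$.

Consider the event that $\tau>t_1$ and that $\mathcal X_0$ is used at most $\ell^2$ times by time $t_1$. Under $\mathbb P$, its probability is at least $1-\epsilon-o(1)$, by (25) and (28). Under $\mathbb P^V$, it is $O(\ell/K)$, by (26). The divergence between the two laws up to time $\tau_1$ is $\mathbb E\sum_{x\in\mathcal X_0}n_{\tau_1}(x)D(W_x\|V_x)$. Data processing gives
$$\sum_{x\in\mathcal X_0}b_xD(W^0_x\|V_x)\ge1-c_V\rho-o(1).\tag{39}$$

**2) Competing messages.** We look for competitors that have sampled the inactive letters no more often than the transmitted message. For an integer vector $m\in[0,\ell^2]^{\mathcal X_0}$, let $\mathcal A_t(m)$ be the event that $\sigma>t$ and that
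$$n_i(x)\le m_x,\qquad|n_i(x,y)-n_i(x)W(y|x)|\le\ell^{3/4}$$
for all $i\le t$, $x\in\mathcal X_0$, and $y\in\mathcal Y$.

These events decrease in $t$. Stopping at the first $t$ with $\mathbb P[\mathcal A_t(m)|\mathcal F_t]\le2e^{-\sqrt\ell}$ shows that
$$\mathbb P\big[\text{for some }t,\ \mathcal A_t(m)\text{ holds and }\mathbb P[\mathcal A_t(m)|\mathcal F_t]\le2e^{-\sqrt\ell}\big]\le2e^{-\sqrt\ell}.$$
A union bound over $m$ makes the total probability $o(1)$.

On $\{\sigma\ge1\}$, take $t=\sigma-1$ and let $m$ be the actual vector of inactive counts at that time. By (25) and the Markov and Doob inequalities, $m$ is in the allowed range and $\mathcal A_t(m)$ holds, except with probability $o(1)$.

Let $\mathcal D$ be the set of pairs $(j',W')$ with $j'\ne J$ for which $\mathcal A_t(m)$ would hold, given the observed $(U,Y^t)$, if the message and channel were $(j',W')$. Since $\varpi_t<e^{-\sqrt\ell}$, the posterior probability of $\mathcal D$ at time $t$ is at least $e^{-\sqrt\ell}$, except with probability $o(1)$.

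When this holds, let $\omega$ be that posterior conditioned on $\mathcal D$. In all other cases set $\omega=0$. The measure $\omega$ is a function of $(U,J,Y^\sigma)$. With $x_t(j')=\mathsf f_t(U,j',Y^{t-1})$, define
$$a_{xx'}=\frac1{\ell'}\,\mathbb E\sum_{\sigma<t\le\tau}1\{X_t=x\}\ \omega\{(j',W'):x_t(j')=x'\}.$$
Then $\sum_{x,x'}a_{xx'}\le\mathbb E[\tau-\sigma]/\ell'$.

**3) Confirmation.** Fix any $V\in\mathbb V$. Let $\mathcal R$ be the ratio
$$\frac{\mathbb P^V[J\ne j,\ Y^\tau=y\mid U]}{\mathbb P[J=j,\ Y^\tau=y\mid U]}$$
evaluated at $(j,y)=(J,Y^\tau)$. The event $\mathcal B=\{\hat J=J,\ \tau>t_1,\ \omega\ne0\}$ has probability at least $1-\epsilon-o(1)$. By (24) for $W^V$,
$$\mathbb E[\mathcal R;\mathcal B]\le\mathbb P^V[\hat J\ne J,\ \tau>t_1]=O(\ell/K).$$
Jensen's inequality gives $\mathbb E[-\log\mathcal R;\mathcal B]\ge\ell'-o(\ell)$.

For a bound in the other direction, keep only the pairs in $\mathcal D$ in the numerator of $\mathcal R$. On $\mathcal B$, their posterior probability at time $\sigma-1$ exceeds $\varpi_{\sigma-1}$. Jensen's inequality for $\omega$ then gives
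$$-\log\mathcal R\le\int\Big[\sum_{t<\sigma}\log\frac{W'(Y_t|x_t(j'))}{(W')^V(Y_t|x_t(j'))}+\sum_{t=\sigma}^{\tau}\log\frac{q_t'(Y_t)}{(W')^V(Y_t|x_t(j'))}\Big]\,d\omega.$$

Only inactive letters contribute to the first sum. By the definition of $\mathcal D$, it is at most
$$\sum_{x\in\mathcal X_0}n_\sigma(x)\big(D(W_x^0\|V_x)+c_V\rho\big)+c_V\ell^{3/4}.$$
The terms of the second sum are bounded. For $t>\sigma$, the integrated term has conditional mean, given $(\mathcal F_{t-1},J)$, at most
$$\int D(W^0_{X_t}\|V_{x_t(j')})\,d\omega+c_V\rho.$$
The sum of the deviations from these conditional means has $L^2$ norm $O(\sqrt\ell)$, since $\mathbb E[\tau-\sigma]\le c\ell$. Taking expectations yields
$$F_{W^0}(a,b;V)\ge1-c_V\rho-o(1).\tag{40}$$

### E. Completion of the Proof

For large $M$, the tuple $(\Sigma,Z,a,b)$ is bounded by a constant that does not depend on $\rho$. Take a limit point as $M\to\infty$, and then a limit point as $\rho\to0$. We keep the same symbols.

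Since $\mathbb V$ is dense, the limiting forms of (39) and (40) extend from $\mathbb V$ to all alternatives of the respective kinds. Apply (39) to alternatives that change one row, and use part 3 of Lemma 1. This gives $b_xk_x\ge1$. So $(a,b)$ is feasible in (10), and (38) gives
$$\lambda\ge\Gamma(W^0)+\tfrac12|\mathcal X_+|(|\mathcal Y|-1)+\tfrac12\operatorname{tr}\Sigma-\operatorname{tr}Z.\tag{41}$$
By (35)–(37), the limits satisfy
$$ZZ^*\preceq\Sigma,\qquad Z\Pi_{\mathcal V}=\Sigma\Pi_{\mathcal V},\qquad\Sigma\succeq AA^*.$$

Write these operators in blocks along $\mathcal U\oplus\mathcal V$. The first two relations give $\Sigma_{\mathcal{VV}}^2\preceq\Sigma_{\mathcal{VV}}$, and the third gives $\Sigma_{\mathcal{VV}}\succeq\mathrm{Id}$. So $\Sigma_{\mathcal{VV}}=\mathrm{Id}$. The positive semidefinite operator $\Sigma-AA^*$ then has a zero diagonal block, which forces $\Sigma_{\mathcal{UV}}=A_0$.

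Put $\Xi=\Sigma_{\mathcal{UU}}-A_0A_0^*$. Then $\Xi\succeq A_1A_1^*$ and $\Xi\succeq Z_{\mathcal{UU}}Z_{\mathcal{UU}}^*$. Take an orthonormal eigenbasis $(f_i)$ of $A_1A_1^*$, and let $z_i=\langle f_i,\Xi f_i\rangle^{1/2}$. We have $z_i\ge\varsigma_i$ and $\langle f_i,Zf_i\rangle\le z_i$. Therefore
$$\tfrac12\operatorname{tr}\Sigma-\operatorname{tr}Z\ge-\tfrac12\dim\mathcal V+\tfrac12\|A_0\|_F^2+\sum_i\big(\tfrac12z_i^2-z_i\big)\ge\kappa(W^0)-\tfrac12(|\mathcal Y|-1).$$
Substituting into (41) gives $\lambda\ge\Lambda(W^0)$. ∎

## VII. Conclusion

At almost every unknown DMC, and among codes with a logarithmic backoff almost everywhere, the optimal second-order term of VLF coding is $-\Lambda(W)\log N$. Learning the input distribution can be free at this order. Exploration and confirmation can cost strictly more together than the sum in (12).

Theorems 1 and 2 do not cover nonregular channels, such as those with zero entries or several capacity-achieving inputs. The converse allows a null set of exceptions, and the order of the remainder remains open.

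## Appendix A: Proof of Lemma 1

*Part 1.* On the distributions supported in $\mathcal X_+$, the function $I(\cdot,W)$ has a negative definite Hessian and an interior maximizer. By the implicit function theorem, the maximizer is a smooth function of the active rows. The other letters keep positive gaps under small perturbations, so this maximizer still achieves capacity.

For any positive $W$, Carathéodory's theorem gives a capacity-achieving input whose support $\mathcal T$ indexes linearly independent rows. These rows determine $C$ and $Q$. The channel is regular unless $D(W_x\|Q)=C$ for some $x\notin\mathcal T$. For fixed rows on $\mathcal T$, this equation puts $W_x$ in a level set of a strictly convex function, which is null. Fubini's theorem and a union over $\mathcal T$ give full measure.

*Part 2.* Put $f=\dot Q/Q$ and $u=\dot P/P$. Differentiating $Q=PW$ gives $f=\Pi_{\mathcal L_Y}(g+u)$, so $\Pi_{\mathcal V}f=\Pi_{\mathcal V}g$. Differentiating $D(W_x\|Q)=C$ gives $\mathbb E[g\imath-f|X]=\dot C$. Multiply this by $Rf'$, with $f'\in\mathcal U$, and average. The result is $\langle f,f'\rangle=\langle g,B^*f'\rangle$, so $\Pi_{\mathcal U}f=Bg$. This proves (11).

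For surjectivity, suppose that $f+B^*f'=0$ with $f\in\mathcal V$ and $f'\in\mathcal U$. Averaging over $y\sim Q$ at a fixed $x$ gives $(Rf')(x)\,(D(Q\|W_x)+C)=0$. So $f'=0$ and $f=0$, and $A^*$ is injective.

*Part 3.* The subspaces in (7) have locally constant dimensions and vary continuously, so $\kappa$ is continuous.

The minimum in (8) is finite, because active rows are feasible, and it is positive, because $\delta_x>0$. A minimizer has positive entries. Moving it slightly away from $Q$ makes the constraint strict. This proves the claim about strict constraints and the upper semicontinuity of $k_x$. Lower semicontinuity follows by compactness.

In (9), the minimizing row $V_{x'}$ is proportional to $b_{x'}W_{x'}+\sum_xa_{xx'}W_x$. Hence $\min_VF_W(a,b;V)$ is continuous in $(W,a,b)$ and homogeneous in $(a,b)$. Two distinct active letters provide a feasible point, and all costs in (10) are positive. So minimizers exist and are locally bounded. A minimizer multiplied by $1+\eta$ is feasible for all nearby channels, locally uniformly, which proves the continuity of $\Gamma$.

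*Part 4.* Taking $V=W$ gives $\sum a_{xx'}\ge1/C_1$, and (12) follows. If a maximizing pair has an active second letter, putting mass $1/C_1$ on it and $b_x=1/k_x$ gives equality.

Conversely, equality forces $a$ to be supported on maximizing pairs and $V=W$ to minimize (9). Suppose that an inactive $x'$ has $\sum_xa_{xx'}>0$. By the formula for the minimizing row, $W_{x'}$ is the mixture of the rows $W_x$ with weights proportional to $a_{xx'}$. The weighted average of $D(W_x\|W_{x'})$ is then both equal to $C_1$ and a mutual information. This is impossible, since
$$C\le\sum_{x,x'}P(x)P(x')D(W_x\|W_{x'})<C_1.\qquad∎$$

## Appendix B: Proof of Lemma 2

Delete the inactive letters. All spaces and operators are those of $W^0$. Write $P^0=P(W^0)$, $Q^0=Q(W^0)$, and $\pi^0=P^0\times W^0$, while $P$ and $Q$ belong to the true channel $W$. In this appendix, the constants in $O(\rho)$ do not depend on $\rho$, and $o(1)$ refers to $t\to\infty$. For random vectors, $x_t\simeq y_t$ means that
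$$(\mathbb E|x_t-y_t|^2)^{1/2}\le(c\rho+o(1))\,t^{-1/2}.$$

**1) The policy.** Fix $\eta'>0$. Let $L$ be the operator on $\mathcal U$ that has the eigenvectors of $A_1A_1^*$ and the eigenvalues $\max\{\varsigma_i,1\}+\eta'$. Define
$$\Omega=L^2-A_1A_1^*,\qquad\Phi=A_1-L\Pi_{\mathcal U},\qquad G=-\Pi_{\mathcal U}\Phi^*\Omega^{-1}.$$
Here $\Omega\succeq2\eta'\,\mathrm{Id}$. Expanding $A_1A_1^*=(\Phi+L\Pi_{\mathcal U})(\Phi+L\Pi_{\mathcal U})^*$ gives
$$LG\Omega+\Omega G^*L=\Omega+\Phi\Phi^*.\tag{42}$$
Since $|\Phi^*f|\ge|Lf|-|A_1^*f|$, the operator $\Phi\Phi^*$ is uniformly positive definite. By (42), the eigenvalues of $LG$ have real parts uniformly above $1/2$.

The policy keeps an estimate $\hat W_t$ and a vector $h_t\in\mathcal U$, starting from $W^0$ and $0$. If $\|\hat W_t-W^0\|\le2\rho$ and $|h_t|\le\rho$, it uses
$$P_t=P(\hat W_t)+P^0\cdot R(G-\mathrm{Id})h_t.$$
Otherwise it uses $P_t=P^0$. In both cases $P_t=P^0+O(\rho)$, so $P_t\ge P^0/2$. With $\hat\zeta_t=(1_{(X_t,Y_t)}-P_t\times\hat W_t)/\pi^0$, the updates are
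$$\hat W_{t+1}=\hat W_t+\tfrac1tW^0\cdot\Pi_{\mathcal S}\hat\zeta_t,\qquad h_{t+1}=h_t+\tfrac1t(\Phi\hat\zeta_t-LGh_t).$$
The dots denote entrywise products.

**2) Second moments.** We use standard facts about the recursion
$$x_{t+1}=x_t+\tfrac1t(-\mathsf Fx_t+m_t+r_t),$$
where $m_t$ is a bounded martingale difference and the eigenvalues of $\mathsf F$ have real parts above some $\gamma>1/2$. The product $\prod_{i=j+1}^t(\mathrm{Id}-\mathsf F/i)$ has norm at most $c(j/t)^\gamma$. Unrolling the recursion and applying Burkholder's inequality give three consequences.

* The $L^4$ norms satisfy $\sqrt t\,\|x_t\|_4\le c+c\max_{j<t}\sqrt j\,\|r_j\|_4$.
* A forcing term $r_t\simeq0$ changes $x_t$ by a term $\simeq0$.
* If $r_t\simeq0$ and $\mathbb E[m_t\otimes m_t]=\mathsf Y+O(\rho)$, then $t\,\mathbb E[x_t\otimes x_t]=\mathsf X+O(\rho)+o(1)$, where $\mathsf F\mathsf X+\mathsf X\mathsf F^*-\mathsf X=\mathsf Y$.

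Let $e_t=(\hat W_t-W)/W^0\in\mathcal S$ and $\zeta_t=(1_{(X_t,Y_t)}-P_t\times W)/\pi^0$. The vector $\zeta_t$ is a bounded martingale difference with conditional covariance $\mathrm{Id}+O(\rho)$. Also $\hat\zeta_t=\zeta_t-(P_t/P^0)e_t$. Therefore
$$\begin{aligned}t(e_{t+1}-e_t)&=\Pi_{\mathcal S}\zeta_t-e_t+O(\rho|e_t|),\\ t(h_{t+1}-h_t)&=\Phi(\zeta_t-e_t)-LGh_t+O(\rho|e_t|).\end{aligned}\tag{43}$$
The drift matrix is block triangular, with diagonal blocks $\mathrm{Id}$ and $LG$. For small $\rho$, the first consequence and induction give $\|(e_t,h_t)\|_4\le c/\sqrt t$. The third consequence and (42) give, up to $O(\rho)+o(1)$,
$$t\,\mathbb E[e_t\otimes e_t]=\Pi_{\mathcal S},\qquad t\,\mathbb E[h_t\otimes e_t]=0,\qquad t\,\mathbb E[h_t\otimes h_t]=\Omega.\tag{44}$$

Let $u_t=(P_t-P)/P^0\in\mathcal L_X$. We always have $|u_t|\le c(|e_t|+|h_t|)$, and the fallback $P_t=P^0$ is used with probability $o(1)$. By (11),
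$$u_t\simeq\mathsf u(e_t,h_t),\qquad\mathsf u(e,h)\triangleq R\big[(B-\Pi_{\mathcal U})e+(G-\mathrm{Id})h\big].\tag{45}$$

**3) The state in terms of the joint type.** Let
$$z_t=(1_{(X_t,Y_t)}-P\times W)/\pi^0=\zeta_t+u_t+O(\rho|u_t|).$$
Starting from $s_1=v_1=0$, define
$$s_{t+1}=\frac1t\sum_{i\le t}\Pi_{\mathcal S}z_i,\qquad v_{t+1}=v_t+\frac1tL(\Pi_{\mathcal U}z_t-A_0s_t-v_t),\qquad g_t=A_1s_t-v_t.$$
These vectors have $L^4$ norms at most $c/\sqrt t$. The vector $s_{t+1}$ is a function of the joint type $T_t$ of $(X^t,Y^t)$. The vector $v_{t+1}$ is a function of $Y^t$, because $\Pi_{\mathcal L_Y}z_i=(1_{Y_i}-Q)/Q^0$.

Comparison with (43) gives $s_t\simeq e_t$. By (45) and $A_1u_t=0$,
$$t(g_{t+1}-g_t)\simeq\Phi(\zeta_t-e_t)-LGh_t-L(g_t-h_t).$$
Subtracting the second line of (43) and using $L\succeq\mathrm{Id}$ gives $g_t\simeq h_t$.

Now define
$$\lambda_t=\Pi_\perp\big[\mathsf u(s_t,g_t)+s_t+A_1^*\Omega^{-1}g_t\big].$$
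Then $\lambda_{t+1}$ is a function of $(T_t,Y^t)$, and
$$\lambda_{t+1}=\lambda_t+\tfrac1t\big(\mathsf Dz_t+O(|s_t|+|v_t|)\big)$$
for a fixed operator $\mathsf D$ satisfying
$$\mathsf D\Pi_\perp=\Pi_\perp\big[R(GA_1-\Pi_{\mathcal U}\Pi_{\mathcal S})+\Pi_{\mathcal S}+A_1^*\Omega^{-1}A_1\big]\Pi_\perp.\tag{46}$$

**4) An entropy bound.** Let $P_{X|Y}$ be the backward channel of $P\times W$. The chain rule gives
$$D_n=\sum_{t\le n}\mathbb E\,D(P_t\|P)+H(X^n|Y^n)+\sum_{t\le n}\mathbb E\log P_{X|Y}(X_t|Y_t).\tag{47}$$
Reveal $T_n$ first and then the inputs in reverse order. Since $(T_n,X_{t+1},\dots,X_n,Y^n)$ determines $T_t$,
$$H(X^n|Y^n)\le H(T_n|Y^n)+\sum_{t\le n}H(X_t|T_t,Y^t).$$
Given $Y^n$, the type $T_n$ is specified by $k=(|\mathcal X_+|-1)|\mathcal Y|$ integer counts. Each has variance $O(n)$, because $\mathbb E|u_t|^2\le c/t$. So $H(T_n|Y^n)\le\frac k2\log n+O(1)$.

We bound $H(X_t|T_t,Y^t)$ by the cross-entropy with respect to
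$$\nu_t(x)\propto P_{X|Y}(x|Y_t)\exp\{\lambda_{t+1}(x,Y_t)\}.$$
Let $z_t^\circ=(1_{(X_t,Y_t)}-P_{X|Y}1_{Y_t})/\pi^0$. A Taylor expansion of the normalizing factor gives
$$\log\frac{\nu_t(X_t)}{P_{X|Y}(X_t|Y_t)}=\langle\lambda_{t+1},z_t^\circ\rangle-\tfrac12\operatorname{Var}_{x\sim P_{X|Y}(\cdot|Y_t)}\big[\lambda_{t+1}(x,Y_t)\big]+O(|\lambda_{t+1}|^3).$$
Given the past, $z_t^\circ$ has mean $\Pi_\perp u_t+O(\rho|u_t|)$, and $z_t\otimes z_t^\circ$ has mean $\Pi_\perp+O(\rho)$. The expectation of the last display is therefore
$$\mathbb E\langle\lambda_t,u_t\rangle-\tfrac12\mathbb E|\lambda_t|^2+\tfrac1t\big(\operatorname{tr}(\mathsf D\Pi_\perp)+O(\rho)+o(1)\big).$$
Also, $D(P_t\|P)=\frac12|u_t|^2(1+O(\rho))$. Substituting into (47) and completing the square gives
$$2D_n\le O(1)+\sum_{t\le n}\frac1t\Big(k+t\,\mathbb E|\Pi_{\mathcal U}u_t|^2+t\,\mathbb E|\lambda_t-\Pi_\perp u_t|^2-2\operatorname{tr}(\mathsf D\Pi_\perp)+c\rho+o(1)\Big).\tag{48}$$

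**5) Evaluation.** Put
$$\theta=\operatorname{tr}(\Pi_{\mathcal U}\Pi_{\mathcal S}),\qquad\alpha=\operatorname{tr}(\Omega^{-1}\Phi\Pi_{\mathcal U}\Phi^*),\qquad\alpha'=\operatorname{tr}(\Omega^{-1}\Phi\Pi_\perp\Phi^*).$$
Since $\dim\mathcal S-\dim\mathcal V=k$, we have $\operatorname{tr}(\Pi_\perp\Pi_{\mathcal S})=k-\theta$. The definitions also give $\Phi\Pi_\perp=A_1\Pi_\perp$, $\Phi\Pi_{\mathcal V}=0$, and
$$\operatorname{tr}(G\Omega G^*)=\alpha,\quad\operatorname{tr}(G\Omega)=\operatorname{tr}L-\operatorname{tr}(A_1\Pi_{\mathcal U}),\quad\operatorname{tr}(GA_1\Pi_{\mathcal U})=\operatorname{tr}(LG)-\alpha.$$
By (44) and (45), up to $O(\rho)+o(1)$,
$$\begin{aligned}t\,\mathbb E|\Pi_{\mathcal U}u_t|^2&=\|B-\Pi_{\mathcal U}\Pi_{\mathcal S}\|_F^2+\operatorname{tr}\big((G-\mathrm{Id})\Omega(G-\mathrm{Id})^*\big)\\&=\|A_0\|_F^2+\|L\|_F^2-2\operatorname{tr}L+\theta+\alpha,\\ t\,\mathbb E|\lambda_t-\Pi_\perp u_t|^2&=k-\theta+\alpha'.\end{aligned}$$

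To evaluate (46), note that $\Pi_\perp Rf=Rf-f$ for $f\in\mathcal U$, and that $GA_1-\Pi_{\mathcal U}\Pi_{\mathcal S}$ vanishes on $\mathcal L_X$. So the first term of (46) has trace $\theta-\operatorname{tr}(GA_1\Pi_{\mathcal U})$, and
$$\operatorname{tr}(\mathsf D\Pi_\perp)=k+\alpha+\alpha'-\operatorname{tr}(LG).$$
Multiplying (42) by $\Omega^{-1}$ and taking the trace gives $2\operatorname{tr}(LG)=\dim\mathcal U+\alpha+\alpha'$.

The bracket in (48) is thus at most
$$\|A_0\|_F^2+\|L-\mathrm{Id}\|_F^2+c\rho+o(1).$$
As $\eta'\to0$, the first two terms tend to $2\kappa(W^0)$, uniformly on $\mathcal W$. Choosing first $\eta'$ and then $\rho$ small proves (16). ∎
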